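\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Smc}{\mathcal{S}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Fmc}{\mathcal{F}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Xmc}{\mathcal{X}}

\title{Over a Fixed Schema, Most-General Fitting CQs Need Short Cycles to Overfit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ten Cate, Funk, Jung, and Lutz showed that an algorithm that returns
most-general or most-specific fitting conjunctive queries (CQs) cannot be a
sample-efficient PAC learner. We determine how far this result extends when a
finite set $L$ of cycle lengths is forbidden in the data. Most-general fitting
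is compatible with sample-efficient learning, for every fixed schema and query
arity, if and only if $L$ contains $1$, $2$, and $4$. In that case, most-general
fittings, when they exist, generalize from a number of examples that is
independent of the sizes of the target and of the examples. In all other cases,
exponentially many examples are needed, even on data of treewidth two.
Most-specific fittings behave differently: they need $2^{\Theta(s)}$ examples
already on oriented paths with $s$ edges. The positive result rests on a
description of the most-general fittings that can arise without these three
kinds of cycles.
\end{abstract}

\section{Introduction}

In query-by-example, a user supplies positively and negatively labeled data
examples and receives a query that agrees with the labels. An algorithm that
does this for conjunctive queries (CQs) is a \emph{fitting algorithm}. Typically
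many CQs fit, and the algorithm has to choose among them.

One criterion for this choice is generalization in the sense of probably
approximately correct (PAC) learning: polynomially many random examples should
suffice to obtain, with probability $1-\delta$, a CQ of error at most
$\epsilon$. Another is extremality: the CQ should be most general or most
specific among those that fit~\cite{pods}.

Ten Cate, Funk, Jung, and Lutz proved that the two criteria conflict, first for
a class of tree-shaped CQs~\cite{ijcai} and then for all CQs~\cite{source}. The
hard examples in~\cite{source} are relativized homomorphism duals of paths. As
pointed out there, they are not trees, and in fact they contain many cycles of
length four. One may ask whether these cycles are an artifact of the proof, so
that the lower bounds could be improved to hold on trees, or at least on data of
large girth.

We show that the answer is negative for most-general fittings and positive for
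most-specific ones. Cycles are meant in the sense of Berge. Over binary
relations, a cycle of length~$1$ is thus a loop, and a cycle of length~$2$ is a
pair of facts on the same two values. Our results are as follows, where $s$
bounds the sizes of the examples and of the target.
\begin{enumerate}
\item Fix a schema and a query arity. If the negative examples have no cycles of
  length $1$, $2$, or $4$, then with probability $1-\delta$, every most-general
  fitting of a sample of size $O(\frac1\epsilon\log\frac2{\epsilon\delta})$ has
  error at most $\epsilon$. The bound does not depend on $s$, and the target and
  the positive examples are arbitrary (Theorem~\ref{thm:upper}).

\item None of the three lengths can be dropped. If one of them is allowed, then
  most-general fittings need $2^{\Omega(s)}$ examples, even if the data has
  treewidth two and all its other cycles are longer than any given constant
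  (Theorem~\ref{thm:cycles}). With only two $4$-cycles per example, they still
  need $2^{\Omega(s/\log s)}$ examples (Theorem~\ref{thm:two}). Both bounds use
  one binary and one unary relation symbol.

\item Most-specific fittings need $2^{\Omega(s)}$ examples on oriented paths,
  with one binary relation symbol and a target that has one atom
  (Theorem~\ref{thm:specific}).

\item The difference disappears if only the Gaifman graphs of the examples are
  restricted, to a subgraph-closed class. Then either kind of fitting
  generalizes for all fixed schemas and arities if and only if the class omits
  some path (Corollary~\ref{cor:gaifman}).
\end{enumerate}
The bounds $2^{\Omega(s)}$ are optimal up to the constant in the exponent.
Point~1 requires a fixed schema, which is also the setting of the lower bounds
in~\cite{source}.

The reason for Point~1 is that, without the three kinds of cycles, a
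most-general fitting either does not exist or consists of small pieces and
zigzag-shaped paths. The closest earlier results that we know of are the density
theorems of Ne\v{s}et\v{r}il and Zhu~\cite{nz} and of Hubi\v{c}ka,
Ne\v{s}et\v{r}il, Oviedo, and Serra~\cite{hnos}. They show that the homomorphism
orders of oriented paths and trees are dense except at height at most three,
where one finds a chain of zigzags. Our structure lemma applies to arbitrary
schemas and to data that need not be acyclic. Its proof uses the frontier
construction of~\cite{nt,tcd}. Our lower bounds for most-general fittings follow
the strategy of~\cite{source}. What is new in them is the choice of paths whose
duals can be folded onto data with almost no short cycles.

\section{Preliminaries}

A \emph{schema} $\Smc$ is a finite set of relation symbols of positive arity.
An \emph{instance} is a finite set of facts $R(a_1,\dots,a_n)$ with $R\in\Smc$,
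and its \emph{size} is the number of its facts. A $k$-ary \emph{example}
$(I,\mathbf a)$ is an instance with a $k$-tuple of distinguished values that
occur in it. We write $e\to e'$ if there is a homomorphism from $e$ to $e'$,
that is, a map on values that preserves the facts and the distinguished tuple.

We identify a $k$-ary CQ with its canonical example. Its values are then called
variables, its facts atoms, its distinguished values \emph{answer variables},
and its other values \emph{existential variables}. A CQ $q$ \emph{accepts} $e$
if $q\to e$, and $q'$ is at least as general as $q$ if and only if $q'\to q$.
Every CQ is equivalent to a \emph{core}, a CQ all of whose endomorphisms are
automorphisms. A CQ \emph{fits} a collection $E=(E^+,E^-)$ of labeled examples
if it accepts all members of $E^+$ and no member of $E^-$. A \emph{fitting
algorithm} returns a fitting CQ whenever there is one.

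The \emph{incidence graph} of an instance is the bipartite multigraph on its
values and facts that has one edge for each occurrence of a value in a fact.
A \emph{cycle of length $j$}, or \emph{$j$-cycle}, of the instance is a cycle in
this graph with $j$ values and $j$ facts. In particular, a $1$-cycle is a fact
with a repeated value, and a $2$-cycle consists of two facts that share two
values. An instance is \emph{$L$-free} if it has no $j$-cycle with $j\in L$. Its
\emph{Gaifman graph} joins distinct values that occur in a common fact, and its
treewidth is that of this graph.

\subsection{PAC Learning}

Let $P$ be a distribution over examples and $q_T$ a target CQ. A \emph{sample}
of size $m$ consists of $m$ independent draws from $P$, labeled by $q_T$. The
\emph{error} of a CQ is the probability that it disagrees with $q_T$ on an
example drawn from $P$.

\begin{definition}
Fix a schema, an arity, and a class $\Cmc$ of instances. A fitting algorithm is
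\emph{sample-efficient on $\Cmc$} if there is a polynomial $p$ such that the
following holds for all $\epsilon,\delta\in(0,1)$, all $s$, all targets of size
at most $s$, and all distributions over examples of size at most $s$ with
instances from $\Cmc$. On a sample of any size $m\geq p(1/\epsilon,1/\delta,s)$,
the output has error at most $\epsilon$ with probability at least $1-\delta$.
\end{definition}

An algorithm that returns a smallest fitting CQ is sample-efficient on all
instances~\cite{ipl}, see also \cite[Theorem~1]{source}. A set $H$ of CQs
\emph{shatters} a set of examples if every labeling of that set is fitted by a
member of $H$. We use the standard bound in terms of the VC dimension.

\begin{theorem}[\cite{behw}]\label{thm:vc}
There is an absolute constant $\kappa$ such that the following holds. Let
$d\geq1$, let $H$ shatter no $d+1$ examples from the support of $P$, and let
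\[
  m\;\geq\;\frac{\kappa}{\epsilon}
  \Bigl(d\log\frac2\epsilon+\log\frac2\delta\Bigr). \tag{$\dagger$}
\]
Then for every target, with probability at least $1-\delta$, all members of $H$
that fit a sample of size $m$ have error at most $\epsilon$.
\end{theorem}

The target need not belong to $H$, since adding it raises $d$ by at most one.

\subsection{Extremal Fittings}

A CQ $q$ that fits $E$ is
\begin{itemize}
\item \emph{most-specific} if $q'\to q$ for every fitting $q'$;
\item \emph{strongly most-general} if $q\to q'$ for every fitting $q'$;
\item \emph{weakly most-general} if $q'\to q$ implies $q\to q'$ for every
  fitting $q'$.
\end{itemize}
We say that fittings of one of these kinds \emph{generalize on $\Cmc$} if some
fitting algorithm that returns such a fitting, whenever one exists, is
sample-efficient on $\Cmc$. If a strongly most-general fitting exists, then all
weakly most-general fittings are equivalent to it. We therefore prove upper
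bounds for the weak notion and lower bounds for the strong one, and obtain each
result for both.

A CQ is \emph{c-acyclic} if each of its cycles passes through an answer
variable. The following collects Theorems~2.1, 3.3, and~3.13 and
Propositions~3.5 and~3.11 of~\cite{pods}.

\begin{theorem}[\cite{pods}]\label{thm:pods}
The core of a weakly most-general fitting CQ is c-acyclic. It is decidable
whether a weakly most-general fitting exists, and if so, one can be computed.
If any CQ fits, then a most-specific fitting exists and can be computed.
\end{theorem}

\section{Most-General Fittings Generalize Without Short Cycles}

We first describe the most-general fittings that are possible when the negative
examples are $\{1,2,4\}$-free. The sample bound then follows from
Theorem~\ref{thm:vc}.

The \emph{blocks} of a CQ are the classes of the least equivalence relation on
its atoms that relates any two atoms with a common existential variable. An
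existential variable is \emph{shared} if it occurs in at least two atoms, and
\emph{private} otherwise. A \emph{link} is an atom with at least two shared
variables. A block is a \emph{zigzag} of length $\ell\geq1$ if it has exactly
$\ell+1$ shared variables $v_0,\dots,v_\ell$ and consists of
\begin{itemize}
\item $\ell$ links $R(v_0,v_1),R(v_2,v_1),R(v_2,v_3),R(v_4,v_3),\dots$ for one
  binary symbol $R$, or the same links with all arguments swapped, and
\item two \emph{end atoms}, whose only shared variables are $v_0$ and $v_\ell$,
  respectively.
\end{itemize}

\begin{lemma}\label{lem:structure}
Let $q$ be a core and a weakly most-general fitting for $(E^+,E^-)$. If all
examples in $E^-$ are $\{1,2,4\}$-free, then every block of $q$ that contains a
link is a zigzag.
\end{lemma}

\begin{proof}
Let $C$ be such a block, and let $T$ be its incidence graph with the answer
variables deleted. By Theorem~\ref{thm:pods}, $T$ is a tree. In particular, no
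existential variable occurs twice in an atom. Since $C$ has more than one atom,
each of its atoms contains a shared variable.

We split the variables of $C$ as in~\cite{nt,tcd}. For every existential
variable $v$ of $C$ and every atom $f$ that contains $v$, introduce a variable
$v^f$. A \emph{copy} of an atom $f\in C$ is obtained by replacing each
existential variable $v$ of $f$ by some $v^g$, where $g$ may depend on $v$. The
copy is \emph{proper} if $g\neq f$ for at least one $v$. Let $q'$ be $q$ with
$C$ replaced by all proper copies of its atoms. Every atom of $C$ has a proper
copy, and all answer variables and all variables $v^f$ occur in $q'$. Dropping
superscripts is a homomorphism $\pi\colon q'\to q$.

Suppose that there is a homomorphism $\sigma\colon q\to q'$. As $q$ is a core,
we can compose $\sigma$ with an automorphism so that $\pi\sigma$ is the
identity. Then $\sigma(v)=v^{g(v)}$ for some atom $g(v)$, for each variable $v$
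of $T$. Assign to $v$ the edge $\{v,g(v)\}$ of $T$. For every atom $f\in C$, the
copy $\sigma(f)$ is proper, so we can assign to $f$ an edge $\{v,f\}$ with
$g(v)\neq f$. This is an injection from the nodes of a tree to its edges, which
is impossible.

Hence $q'$ is strictly more general than $q$ and does not fit. It accepts all
positive examples, so there is a homomorphism $h$ from $q'$ to some $N\in E^-$.

\medskip\noindent\textit{Claim.}
If $f\neq g$ are atoms of $C$ that contain the existential variable $v$, then
$h(v^f)\neq h(v^g)$.

\smallskip\noindent\textit{Proof of claim.}
Assume otherwise, and root $T$ at $v$. Put $h'(v)=h(v^f)=h(v^g)$. For every
other variable $u$ of $T$, put $h'(u)=h(u^{p(u)})$, where $p(u)$ is the parent
of $u$. On the remaining variables of $q$, let $h'$ agree with $h$. Consider an
atom $\alpha\in C$. If its parent is a variable $u\neq v$, then
$p(u)\neq\alpha$. If its parent is $v$, then one of $f,g$ differs from $\alpha$.
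In both cases, $h'(\alpha)$ is the $h$-image of a proper copy of $\alpha$. Thus
$q\to N$, although $q$ fits. This proves the claim.

\medskip
Now let $f$ be a link of $C$ with shared variables $u$ and $v$. Choose atoms
$g\neq f$ and $g'\neq f$ that contain $u$ and $v$, respectively. Every copy of
$f$ that uses $u^g$ is proper. Take two such copies that differ only in that one
uses $v^f$ and the other $v^{g'}$. By the claim, their images are facts of $N$
that differ in exactly one position. If $f$ had arity at least three, these
facts would agree in two positions and yield a $1$-cycle or a $2$-cycle. So all
links are binary.

Suppose that $u$ occurs in a third atom $g''\notin\{f,g\}$. Then each of the two
distinct values $h(u^g),h(u^{g''})$ is joined by a binary fact to each of the
two distinct values $h(v^f),h(v^{g'})$. As $N$ has no $1$-cycle, the four values
are distinct and form a $4$-cycle, a contradiction. So every variable of a link
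occurs in exactly two atoms.

The path in $T$ between two shared variables consists of shared variables and
links. It follows that the shared variables and links of $C$ form a single path
$v_0,f_1,v_1,\dots,f_\ell,v_\ell$. The only other atoms of $C$ are the second
atom $f_0$ of $v_0$ and the second atom $f_{\ell+1}$ of $v_\ell$. For
$0<i<\ell$, let
\[
  a=h\bigl(v_{i-1}^{f_{i-1}}\bigr),\qquad
  b=h\bigl(v_i^{f_i}\bigr),\qquad
  b'=h\bigl(v_i^{f_{i+1}}\bigr),\qquad
  c=h\bigl(v_{i+1}^{f_{i+2}}\bigr).
\]
Images of proper copies of $f_i$ join $a$ to both $b$ and $b'$, and images of
proper copies of $f_{i+1}$ join $c$ to both $b$ and $b'$. Since $b\neq b'$ and
$N$ has no $1$-cycle and no $4$-cycle, we get $a=c$. Since $N$ has no $2$-cycle,
only one fact joins $a$ and $b$. Thus $f_i$ and $f_{i+1}$ use the same relation
symbol and have $v_i$ in the same position, and $C$ is a zigzag.
\end{proof}

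\begin{theorem}\label{thm:upper}
Fix a schema $\Smc$ and an arity $k$, and let
\[
  t=\sum_{R\in\Smc}(k+2)^{\operatorname{arity}(R)},\qquad d=k^2+2^t+4t^3.
\]
Take any target and any distribution whose negative examples are
$\{1,2,4\}$-free, and let $m$ satisfy $(\dagger)$. With probability at least
$1-\delta$, every weakly most-general fitting of a sample of size $m$ has error
at most $\epsilon$. Consequently, weakly and strongly most-general fittings
generalize on the $\{1,2,4\}$-free instances.
\end{theorem}

\begin{proof}
Let $H$ be the set of c-acyclic $k$-ary CQs in which every block with a link is
a zigzag. By Theorem~\ref{thm:pods} and Lemma~\ref{lem:structure}, every weakly
most-general fitting of the sample is equivalent to a member of $H$. We show
that $H$ shatters no $d+1$ examples.

Name each answer variable by its first position $i$ in the answer tuple. A block
then defines a set of examples, namely those $(I,\mathbf a)$ into which it maps
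with each of its answer variables $i$ sent to $a_i$. The set accepted by a CQ is
the intersection of the sets defined by its blocks and of some of the at most
$k^2$ sets defined by an equality $a_i=a_j$.

The \emph{pattern} of an atom that is not a link records its relation symbol
and, for each position, either the name of an answer variable, or `shared', or
`private'. There are at most $t$ patterns. A block without links has at most one
shared variable, so the set that it defines depends only on the patterns that
occur in it. This gives at most $2^t$ sets.

A zigzag is determined by the patterns of its end atoms, the symbol and
direction of its first link, and its length. With everything but the length
fixed, the zigzag of length $\ell+2$ maps to that of length $\ell$: keep $v_0$
and $v_1$, and send $v_i$ to $v_{i-2}$ for $i\geq2$. The sets defined by zigzags
are therefore covered by $4t^2|\Smc|\leq4t^3$ chains under inclusion.

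Altogether, there are $d$ chains such that each CQ in $H$ accepts an
intersection of members of these chains. If $H$ shatters $X$, then for every
$e\in X$ some member of a chain contains $X\setminus\{e\}$ but not $e$. These
members are pairwise incomparable, so $|X|\leq d$. The first statement now
follows from Theorem~\ref{thm:vc}.

For the second statement, use Theorem~\ref{thm:pods} to return a weakly
most-general fitting if there is one, and return a smallest fitting otherwise.
Apply the two sample bounds with $\delta/2$ each.
\end{proof}

For bounded arities, $d$ is exponential in $|\Smc|$, and this cannot be avoided.
Take $k=0$ and unary symbols $A_1,\dots,A_{2n}$. For an $n$-element set $X$ of
indices, let $q_X=\exists y\bigwedge_{i\in X}A_i(y)$ and
$N_X=\{A_j(c_i)\mid i\in X,\ j\neq i\}$. These instances have no cycles, and
$q\not\to N_X$ holds exactly if $q_X\to q$. For the target
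$\exists y\bigwedge_{i\leq 2n}A_i(y)$ and a sample of examples $N_X$, the
conjunction of the corresponding $q_X$ is thus strongly most-general. It wrongly
accepts each of the $\binom{2n}{n}$ examples $N_Y$ that was not sampled.

\section{Cycles of Length 1, 2, or 4 Make Most-General Fittings Overfit}

We show that Theorem~\ref{thm:upper} fails as soon as one of the three cycle
lengths is allowed. In all constructions from here on, CQs and examples are
unary.

Call a set of examples \emph{$B$-misleading} if there are a distribution on it
and a target CQ in it such that, for every $m$ with $3\leq m\leq B$, the
following has probability at least $3/4$: a sample of size $m$ has a strongly
most-general fitting, and this fitting has error greater than $1/4$. If a class
contains $2^{n-1}$-misleading sets of examples of size polynomial in $n$, for
all large $n$, then neither kind of most-general fitting generalizes on it.

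A \emph{letter} is a binary symbol $R$ or its inverse $\bar R$, where
$\bar R(a,b)$ stands for the fact $R(b,a)$. A \emph{walk} that \emph{reads} a
word $w=w_1\cdots w_r$ is a sequence of facts
$w_1(a_0,a_1),\dots,w_r(a_{r-1},a_r)$. It is at $a_t$ at \emph{time} $t$, and it
is a \emph{path} if the values $a_t$ are distinct. The \emph{height} of a word
over $R,\bar R$ is the number of letters $R$ minus the number of letters
$\bar R$.

Let $(J,c)$ consist of binary facts and one unary fact $A(c')$, and let $\gamma$
be a path $a_0,\dots,a_r$ in $J$ from $c$ to $c'$ that reads $w$. Let $q_\gamma$
be the CQ that consists of the facts of $\gamma$ and $A(c')$, with answer
variable $c$. It asks for a walk that reads $w$ and ends in $A$. Take fresh
values $p_0,\dots,p_r$. The example $D_\gamma$ has distinguished value $p_0$ and
consists of
\begin{itemize}
\item the fact $A(a_r)$, and
\item all facts obtained from a binary fact of $J$ by replacing zero or more
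  values $a_t$ by $p_t$, except for the facts $w_t(p_{t-1},a_t)$ with
  $1\leq t\leq r$.
\end{itemize}
This is a variant of the relativized dual in \cite[Lemma~1]{source}. The next
lemma adapts the argument given there, so that we may replace $D_\gamma$ by
other examples that it maps to.

\begin{lemma}\label{lem:mislead}
Let $\Gamma$ be a set of paths from $c$ to $c'$ in $J$. For each
$\gamma\in\Gamma$, let $N_\gamma$ be an example with $D_\gamma\to N_\gamma$ and
$q_\gamma\not\to N_\gamma$. Then $\{(J,c)\}\cup\{N_\gamma\mid\gamma\in\Gamma\}$
is $|\Gamma|/2$-misleading.
\end{lemma}

\begin{proof}
Let $h\colon q\to(J,c)$ and $\gamma\in\Gamma$. Mark a variable of $q$ if it is
the end of a walk, possibly empty, that starts at the answer variable and is
mapped by $h$ to an initial segment of $\gamma$. Say that $\gamma$ \emph{lifts}
if a marked variable occurs in an $A$-atom. In this case $q_\gamma\to q$.

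If $\gamma$ does not lift, send each marked variable $y$ with $h(y)=a_t$ to
$p_t$, and each unmarked variable $y$ to $h(y)$. No atom is sent to
$w_t(p_{t-1},a_t)$, because it would extend a walk and so mark its other
variable. Hence $q\to D_\gamma\to N_\gamma$.

Take $(J,c)$ as the target. Each $N_\gamma$ is negative, since
$q_\gamma\to(J,c)$. The distribution yields $(J,c)$ with probability $1/2$, and
otherwise $N_\gamma$ for a uniformly chosen $\gamma$. With probability
$1-2^{1-m}\geq3/4$, the sample contains $(J,c)$ and the set $M$ of chosen paths
is nonempty. Assume this, and let $q_M$ consist of copies of the $q_\gamma$,
$\gamma\in M$, that share only the answer variable. Then $q_M$ fits. Every
fitting $q$ maps to $(J,c)$ but to no $N_\gamma$ with $\gamma\in M$. So all
these paths lift, and $q_M\to q$. Thus $q_M$ is strongly most-general.

Finally, consider the natural homomorphism $q_M\to(J,c)$. A walk that it maps to
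a path is itself a path, so only the paths in $M$ lift. Hence $q_M$ accepts
$N_\gamma$ for all $\gamma\notin M$. As $|M|<m\leq|\Gamma|/2$, its error exceeds
$1/4$.
\end{proof}

Lemma~\ref{lem:structure} suggests how to use this. Short cycles are forced
where $w$ fails to alternate, so we choose words that alternate almost
everywhere. Fix $g\geq2$ and put
\[
  z=R\bar R,\qquad u_0=z^{g}Rz^{g+1},\qquad u_1=z^{g+1}Rz^{g}.
\]
Both $u_0$ and $u_1$ have length $\ell=4g+3$ and height~$1$. For a bit string
$y$, let $u_y$ be the corresponding concatenation of the words $u_0$ and $u_1$.
Let $u_y^\circ$ be $u_y$ without its first and last letter. Note that
$u_y^\circ$ determines $y$.

Suppose that we are given bit strings $y(i,b)$ of a common length $K\geq 1$, for
$1\leq i\leq n$ and $b\in\{0,1\}$. Let $J$ have values $c_0,\dots,c_n$, the fact
$A(c_n)$, and for all $i$ and $b$ a \emph{route} from $c_{i-1}$ to $c_i$, that
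is, a path with fresh interior values that reads $u_{y(i,b)}$. The distinguished
value is $c_0$. Each $x\in\{0,1\}^n$ selects a path $\gamma_x$ of length
$r=nK\ell$, which reads
\[
  w=u_{y(1,x_1)}\cdots u_{y(n,x_n)}.
\]
Write $wz=w_1\cdots w_{r+2}$, and call a position $t$ \emph{straight} if
$w_t=w_{t+1}$. There is one straight position in each factor $u_0$ or $u_1$ of
the concatenation, and there
$w_{t-1}w_tw_{t+1}w_{t+2}=\bar RRR\bar R$. The example $N_x$ has distinguished
value $p_0$ and consists of
\begin{itemize}
\item a \emph{spine}, which is a path $p_0,\dots,p_{r+2}$ that reads $wz$, and
  the fact $A(p_{r+2})$;
\item for each straight $t$, a fresh value $v_t$ and the facts $R(v_t,p_t)$ and
  $R(v_t,p_{t+2})$;
\item for $1\leq i\leq n$, a \emph{shortcut} from $o_{i-1}$ to $o_i$, where
  $o_i=p_{iK\ell+1}$. This is a path with fresh interior values that reads
  $u^\circ_{y(i,1-x_i)}$.
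\end{itemize}
Intuitively, a walk that reads $w$ along the spine ends two steps short of $A$.
A shortcut saves two steps, but it carries the word of a route that $\gamma_x$
does not use.

\begin{lemma}\label{lem:fold}
$D_{\gamma_x}\to N_x$ for all $x\in\{0,1\}^n$.
\end{lemma}

\begin{proof}
Send each $p_t$ to itself. Send $a_t$ to $v_{t+1}$ if $t+1$ is straight, and to
$p_{t+2}$ otherwise. Send the interior values of the $i$-th unused route, in
order, to the values $o_{i-1},\dots,o_i$ of the $i$-th shortcut. The fact
$A(a_r)$ is preserved.

The $t$-th fact of $\gamma_x$ gives rise to $w_t(p_{t-1},p_t)$, which is on the
spine, and to $w_t(a_{t-1},p_t)$ and $w_t(a_{t-1},a_t)$. If $t$ is straight, the
latter two are sent to $R(v_t,p_t)$ and $R(v_t,p_{t+2})$. If $t$ is not
straight, $w_t(a_{t-1},p_t)$ is sent to
$w_t(p_{t+1},p_t)=w_{t+1}(p_t,p_{t+1})$. In this case, $w_t(a_{t-1},a_t)$ is
sent to $\bar R(p_{t+1},v_{t+1})$ if $t+1$ is straight, and to
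$w_t(p_{t+1},p_{t+2})=w_{t+2}(p_{t+1},p_{t+2})$ otherwise. All these are facts
of $N_x$.

The first and last fact of an unused route have the form $R(c_i,a)$, where $a$
is sent to $o_i$. The two values $p_{iK\ell}$ and $a_{iK\ell}$ that represent
$c_i$ are sent to the two neighbors of $o_i$ on the spine. The spine reads $z$
there, so both have an $R$-fact to $o_i$. The other facts of the route are sent
to the shortcut.
\end{proof}

\begin{theorem}\label{thm:cycles}
Let $j\in\{1,2,4\}$, $g\geq2$, and $n\geq3$. There is a $2^{n-1}$-misleading set
of examples over $\{R,A\}$ that have size $O(gn)$ and treewidth at most two, and
in which every cycle has length $j$ or length greater than $g$.
\end{theorem}

\begin{proof}
Take $K=1$ and $y(i,b)=b$. We use three versions of $N_x$.
\begin{itemize}
\item $N^4_x$ is $N_x$. At each straight $t$, it has the $4$-cycle
  $v_t,p_t,p_{t+1},p_{t+2}$.
\item $N^2_x$ identifies $v_t$ with $p_{t+1}$ for each straight $t$. The
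  $4$-cycle becomes two $2$-cycles.
\item $N^1_x$ identifies $v_t$ with $p_{t+2}$, and $p_{t+1}$ with $p_t$, for
  each straight $t$. The $4$-cycle becomes the facts $R(p_t,p_t)$,
  $R(p_{t+2},p_t)$, and $R(p_{t+2},p_{t+2})$.
\end{itemize}
Every other cycle of $N^j_x$ contains a whole shortcut and thus has length
greater than $g$. The cycles of $J$ have length $2\ell$. In all the Gaifman
graphs, each $2$-connected component is a cycle or a union of three internally
disjoint paths with the same ends, so the treewidth is at most two.

By Lemmas~\ref{lem:mislead} and~\ref{lem:fold}, it remains to show that no walk
in $N^j_x$ reads $w$ from $p_0$ to $p_{r+2}$. Since $N^4_x\to N^2_x$, it
suffices to treat $j=2$ and $j=1$. Suppose that there is such a walk. It has to
pass through $o_0,\dots,o_n$, reaching them for the first time in this order.
Let $\tau_i$ be the time of its first visit to $o_i$. For $i\geq 1$, let
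$\tau_i'$ be the time of its last visit to $o_{i-1}$ before $\tau_i$. Note that
$\tau_n<r$.

\medskip
For $j=2$, we show by induction that $\tau_i\geq i\ell+1$, which is a
contradiction for $i=n$. The case $i=0$ is clear. The shortcut is the unique
shortest path from $o_{i-1}$ to $o_i$ and has length $\ell-2$, so
$\tau_i\geq i\ell-1$. The Gaifman graph is bipartite, so $\tau_i$ has the parity
of $i\ell+1$. The bound can therefore only fail if $\tau_i'=(i-1)\ell+1$ and
$\tau_i=i\ell-1$, with the walk running directly along the shortcut in between.
During this time it reads $u^\circ_{x_i}$, whereas the shortcut reads
$u^\circ_{1-x_i}$. This is impossible.

\medskip
For $j=1$, let $\beta=2g+1$ be the number of letters $\bar R$ in each of $u_0$
and $u_1$. We show by induction that the walk reads at least $i\beta$ letters
$\bar R$ up to time $\tau_i$. As $w$ contains $n\beta$ such letters and ends
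with one, this contradicts $\tau_n<r$. The case $i=0$ is trivial.

Between $\tau_i'$ and $\tau_i$, the walk stays either on the spine or on the
shortcut, and it crosses each edge of that path in the direction of $o_i$. In
$N_x^1$, two distinct values are joined by at most one fact. Crossing the spine
segment thus takes at least $\beta$ letters $\bar R$, and crossing the shortcut
takes at least $\beta-1$. Any step back on the shortcut costs a further
$\bar R$, either in that step or when the edge is crossed again. So the bound
can only fail if the walk has read exactly $(i-1)\beta$ letters $\bar R$ at time
$\tau_i'$ and then runs directly along the shortcut. The first letter of the
shortcut is $\bar R$. It must then be the $((i-1)\beta+1)$-st letter $\bar R$ of
$w$, which is at position $(i-1)\ell+2$. Again we obtain
$u^\circ_{x_i}=u^\circ_{1-x_i}$, which is false.
\end{proof}

Taking $g$ larger than all members of $L$, Theorems~\ref{thm:upper}
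and~\ref{thm:cycles} give the announced classification.

\begin{corollary}
Let $L$ be a finite set of positive integers. Weakly most-general fittings
generalize on the $L$-free instances, for every fixed schema and arity, if and
only if $\{1,2,4\}\subseteq L$. The same holds for strongly most-general
fittings.
\end{corollary}

The number of short cycles in Theorem~\ref{thm:cycles} grows with $n$. One might
thus hope that Theorem~\ref{thm:upper} tolerates a bounded number of them. This
is not the case, because the same $4$-cycle can serve many straight positions.

\begin{theorem}\label{thm:two}
Let $g\geq2$ and $n\geq3$. There is a $2^{n-1}$-misleading set of examples over
$\{R,A\}$ of size $O(gn\log n)$ and treewidth at most two, each of which has at
most two $4$-cycles and no other cycle of length at most $g$.
\end{theorem}

\begin{proof}
Let $\lambda=\lceil\log_2(2n)\rceil$, and choose the $y(i,b)$ to be $2n$
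distinct strings of the form
\[
  11\,0b_1\,0b_2\cdots0b_\lambda\,0,
\]
so that $K=2\lambda+3$. In a concatenation of such strings, $11$ occurs only
where one of them begins. Hence no $y(i,1-x_i)$ is a factor of
$y(1,x_1)\cdots y(n,x_n)$.

We fold $N_x$ into an example $F_x$. First identify all values $p_{i\ell+1}$,
$0\leq i\leq nK$, to a single value $o$. This turns the shortcuts, and the spine
segments between these values, into closed \emph{petals} at $o$. A spine petal,
together with its value $v_t$, has one of two forms, according to whether it
stems from $u_0$ or from $u_1$. Merge all spine petals of the same form. Then
$F_x$ consists of two spine petals, $n$ shortcut petals, and the facts
$R(p_0,o)$, $R(p_{r+2},o)$, and $A(p_{r+2})$. It has two $4$-cycles, and all its
other cycles have length at least $\ell$. The bounds on size and treewidth hold
for $F_x$ and $J$ as before. By Lemmas~\ref{lem:mislead} and~\ref{lem:fold}, it
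remains to show that $q_{\gamma_x}\not\to F_x$.

\medskip\noindent\textit{Claim.}
If a walk from $p_0$ that reads $w$ is at $o$ at time $\tau$, and
$w_1\cdots w_\tau$ has height $i+1$, then $\tau\geq i\ell+1$.

\smallskip\noindent\textit{Proof of claim.}
The first visit has $\tau=1$ and $i=0$. Let $\tau'<\tau$ be consecutive visits,
with heights $i'+1$ and $i+1$, and assume $\tau'\geq i'\ell+1$. If $i\leq i'$,
there is nothing to show. The $4$-cycles have height~$0$, so in a petal that is
cut open at $o$, the height of a walk depends only on its ends. Hence $i>i'$
requires the walk to pass through a petal from its beginning to its end.

For a spine petal, $i=i'+1$ and $\tau-\tau'\geq\ell$, as required. For a
shortcut petal, $i=i'+K$ and $\tau-\tau'\geq K\ell-2$. Since $\ell$ is odd,
$\tau\equiv i+1\equiv i\ell+1\pmod 2$. So the bound can only fail if
$\tau'=i'\ell+1$ and $\tau=i\ell-1$, with the walk running directly along the
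shortcut. The bit string of that shortcut then occurs at positions
$i'+1,\dots,i$ of $y(1,x_1)\cdots y(n,x_n)$, which we have excluded. This proves
the claim.

\medskip
A walk that reads $w$ from $p_0$ to $p_{r+2}$ is at $o$ at time $r-1$, having
read a word of height $nK+1$. The claim gives $r-1\geq nK\ell+1=r+1$, a
contradiction.
\end{proof}

We do not know whether a single $4$-cycle suffices. Finally, if $1$-cycles and
$2$-cycles are both allowed, then no other cycles are needed.

\begin{theorem}\label{thm:gpath}
For every $n\geq3$, there is a $2^{n-1}$-misleading set of examples of size
$O(n)$ whose Gaifman graphs are paths, over a unary symbol $A$ and binary
symbols $R,S_0,S_1$.
\end{theorem}

\begin{proof}
Let $J$ have distinguished value $a_0$, the fact $A(a_{2n})$, and for
$1\leq i\leq n$ the facts $R(a_{2i-2},a_{2i-1})$, $S_0(a_{2i-1},a_{2i})$, and
$S_1(a_{2i-1},a_{2i})$. For $x\in\{0,1\}^n$, let $\gamma_x$ be the path that
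reads $w=RS_{x_1}\cdots RS_{x_n}$. Let $G_x$ have values $0,\dots,n+1$,
distinguished value $0$, the fact $A(n+1)$, and all binary facts whose arguments
differ by at most one, except for $S_{x_i}(i,i+1)$ with $1\leq i\leq n$.

Send $p_t$ to $\lceil t/2\rceil$ and $a_t$ to $\lceil t/2\rceil+1$. The three
$R$-facts of $D_{\gamma_x}$ for index $i$ are sent to $R(i-1,i)$, $R(i,i)$, and
$R(i,i+1)$. Its $S_0$- and $S_1$-facts for index $i$ are sent to facts on
$\{i,i+1\}$, and none of them to $S_{x_i}(i,i+1)$, because
$S_{x_i}(p_{2i-1},a_{2i})$ is absent. Hence $D_{\gamma_x}\to G_x$.

By induction on $i$, a walk from $0$ that reads $w$ is at a value at most $i$ at
times $2i-1$ and $2i$. So $q_{\gamma_x}\not\to G_x$, and
Lemma~\ref{lem:mislead} applies.
\end{proof}

\section{Most-Specific Fittings Overfit on Oriented Paths}

We show that no restriction on cycles helps most-specific fittings. To obtain an
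exponent that is linear in the size of the examples, we use a recursion that
roughly cubes the number of examples while tripling their size.

We view a nonempty word over $R,\bar R$ as the oriented path that reads it, with
its first value distinguished, and thus both as an example and as a CQ. The
\emph{level} of a value is the height of the prefix that leads to it.
Homomorphisms between such paths preserve levels. We write $\overline W$ for the
word $W$ reversed and with $R$ and $\bar R$ exchanged.

A \emph{ramp} is a word of height $h>0$ whose nonempty proper prefixes all have
height strictly between $0$ and $h$. These are the minimal oriented paths
of~\cite{hhmn}. A homomorphism between ramps of the same height sends the last
value to the last value. Call a set $\Fmc$ of ramps of height $h$
\emph{independent} if for every nonempty $X\subseteq\Fmc$ there is a ramp $Q_X$
of height $h$ that accepts the members of $X$ and no other member of $\Fmc$.

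\begin{lemma}\label{lem:ramps}
For every $j\geq0$, there is an independent set of at least
$4\cdot(5/4)^{3^j}$ ramps of length $10\cdot3^j-1$.
\end{lemma}

\begin{proof}
For $X\subseteq\{2,\dots,6\}$, obtain $W_X$ from $R^7$ by inserting $\bar RR$
after the $i$-th letter for each $i\in X$. If $i\in X$, then $W_X\to W_{\{i\}}$,
by folding the other insertions. If $i\notin X$, then $W_X$ has only one step
between the levels $i-1$ and $i$, while a walk through $W_{\{i\}}$ needs three.
So the five ramps $W_{\{i\}}$ of length $9$ are independent. This settles $j=0$.

Now let $\Fmc$ be an independent set of $n\geq5$ ramps of height $h$ and length
$\ell$. For each three-element set $Y=\{V,V',V''\}\subseteq\Fmc$, listed in some
fixed order, put
\[
  V_Y=R\;V\,\overline{V'}\,V''\;R.
\]
This is a ramp of height $h+2$ and length $3\ell+2$. It has two values $a,a'$ of
level $1$ and two values $b,b'$ of level $h+1$. Its three \emph{segments} $V$,
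$V'$, and $V''$ lead from $a$ to $b$, from $a'$ to $b$, and from $a'$ to $b'$,
respectively. The ramp $U=Q_\Fmc$ maps to all three. Hence $U\overline U$ can be
read from either of $a,a'$ to either of $a,a'$.

Let $\Xmc$ be a nonempty set of three-element subsets of $\Fmc$, and let
$Y_1,\dots,Y_p$ be the three-element subsets that are not in $\Xmc$. With
$T_i=Q_{\Fmc\setminus Y_i}$, put
\[
  Q=R\;\bigl(U\overline U\,T_1\overline{T_1}\bigr)\cdots
       \bigl(U\overline U\,T_p\overline{T_p}\bigr)\;U\overline U\,U\;R.
\]
This is a ramp of height $h+2$. We show that it accepts $V_Y$ exactly if
$Y\in\Xmc$.

If $Y\in\Xmc$, then for every $i$, some segment of $V_Y$ is not in $Y_i$. A walk
can use $U\overline U$ to move to the lower end of that segment and read
$T_i\overline{T_i}$ there. Finally, it moves to $a'$ and reads $UR$. Thus
$Q\to V_Y$. Conversely, suppose that $Q\to V_{Y_i}$. The part of the walk that
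reads $T_i$ goes from level $1$ to level $h+1$ and stays strictly between these
levels on the way. It is therefore confined to one segment. So $T_i$ accepts a
member of $Y_i$, contrary to its choice.

The ramps $V_Y$ are thus distinct and independent. Their number is
$n'=\binom n3\geq n^3/16$, where we use $n\geq5$. Hence $n'/4\geq(n/4)^3$, and
the lemma follows by induction.
\end{proof}

\begin{theorem}\label{thm:specific}
Let the target be $q_T(x)\text{ :- }R(x,y)$. For every $s\geq9$, there is a
distribution on oriented paths with at most $s$ edges such that the
most-specific fitting of every sample of size $m$, with $1\leq m\leq2^{s/100}$,
has error at least $3/4$.
\end{theorem}

\begin{proof}
Take the largest $j$ with $10\cdot3^j-1\leq s$. Then $3^j>s/30$, so the set
$\Fmc$ from Lemma~\ref{lem:ramps} has at least
$4\cdot(5/4)^{s/30}\geq4\cdot2^{s/100}$ members. All of them are positive
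examples. Use the uniform distribution on $\Fmc$, let $X$ be the set of sampled
examples, and let $q$ be a most-specific fitting. Since $Q_X$ fits, we have
$Q_X\to q$. Hence $q$ rejects all of $\Fmc\setminus X$, and this set has
probability at least $3/4$.
\end{proof}

The bounds $2^{\Omega(s)}$ in Theorems~\ref{thm:cycles} (for fixed $g$),
\ref{thm:gpath}, and~\ref{thm:specific} are optimal up to the constant in the
exponent. Graphs of treewidth at most two are planar, and there are only
$2^{O(s)}$ planar graphs on at most $2s$ vertices up to
isomorphism~\cite{turan}. Over the schemas used, there are thus $2^{O(s)}$ unary
examples of size at most $s$ and treewidth at most two. By
Theorem~\ref{thm:vc}, every fitting algorithm learns from $2^{O(s)}$ such
examples when $\epsilon$ and $\delta$ are constant.

We also obtain a classification in terms of Gaifman graphs. Its positive half is
a known finiteness property of bounded treedepth~\cite{no}.

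\begin{corollary}\label{cor:gaifman}
Let $\Gmc$ be a subgraph-closed class of graphs, and let $\Cmc$ be the class of
instances with Gaifman graph in $\Gmc$. Each of the three kinds of extremal
fittings generalizes on $\Cmc$, for every fixed schema and arity, if and only if
$\Gmc$ omits some path.
\end{corollary}

\begin{proof}
If $\Gmc$ contains all paths, apply Theorems~\ref{thm:gpath}
and~\ref{thm:specific}. Suppose that it omits the path on $t$ vertices. For an
instance in $\Cmc$, a depth-first search forest of the Gaifman graph has fewer
than $t$ values on each branch, and the values of each fact lie on one branch.
Nesting quantifiers along this forest turns any example over the instance, read
as a CQ, into a first-order formula of quantifier rank less than $t$. For a
fixed schema and arity, there are finitely many such formulas up to equivalence.
So there are finitely many examples over $\Cmc$ up to homomorphic equivalence.
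Since CQs do not distinguish equivalent examples, Theorem~\ref{thm:vc} shows
that every fitting algorithm is sample-efficient on $\Cmc$, including those
obtained from Theorem~\ref{thm:pods}.
\end{proof}

\end{document}
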